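# A Short Proof and a Correction of the Convergence Theorem for the Shrinking Inertial Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Petrot and Khonchaliew stated that their shrinking inertial extragradient method converges strongly to the solution of a split equilibrium and fixed point problem nearest to the starting point. Two examples on the real line show that this is false as printed. We give a short proof of the corrected theorem, keeping their hypotheses and their convention that the subproblems are convex. If the averaging parameters do not tend to 1, the conclusion holds exactly when that solution survives finitely many exceptional cuts. There are no such cuts when the initial stepsizes are small enough. After a change in the cutting step, which needs no Lipschitz-type constants, the same proof gives the conclusion for the whole original range of parameters.

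**MSC:** 47H09; 47J25; 65K15; 90C33

**Keywords:** split equilibrium problems; split fixed point problems; shrinking method; extragradient method; three-point inequality

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The fixed point problem for a mapping $T$ asks for an element of $F(T)=\{x:Tx=x\}$. For nonexpansive $T$, Takahashi et al. [1] obtained strong convergence by the shrinking method

$$
\begin{cases}
s_k=\alpha_kx_k+(1-\alpha_k)Tx_k,\\
C_{k+1}=\{x\in C_k:\|x-s_k\|\le\|x-x_k\|\},\\
x_{k+1}=P_{C_{k+1}}(x_1),
\end{cases}\tag{1.1}
$$

where $C_1=C$ and $\sup_k\alpha_k<1$. In 2009, Kimura and Takahashi [2] reorganized the analysis of such methods by means of a theorem of Tsukada [3]. They first identify the limit of $\{x_k\}$ as the projection of $x_1$ onto $\bigcap_kC_k$, and then show that this point is a solution.

The equilibrium problem [4] for a bifunction $f$ asks for an element of

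$$EP(f,C)=\{x\in C:f(x,y)\ge0,\ \forall y\in C\}.$$

Tran et al. [5] treated pseudomonotone bifunctions of Lipschitz type by the extragradient method. In 2020, Hieu et al. [6] combined it with inertia, shrinking projections and an adaptive stepsize.

Dinh et al. [7] coupled the two problems through a bounded linear operator $A$. Their split equilibrium and fixed point problem is to find a point of

$$\Omega=\{p\in EP(f,C)\cap F(T):Ap\in EP(g,Q)\cap F(S)\}.\tag{1.2}$$

In 2022, Petrot and Khonchaliew [8] proposed for (1.2) the SIEM Algorithm, recalled in Section 3. Their Theorem 3.2 asserts that $x_k\to P_\Omega(x_1)$ for all initial stepsizes $\lambda_1,\mu_1>0$ and all $\{\alpha_k\}\subset(0,1)$.

That assertion is false, so it cannot be proved as printed. The argument in [8] has two gaps. Its induction for $\Omega\subset C_k$ starts at an index $k_0$ at which the inclusion has not been established. Also, its relation (3.38) is obtained by dividing by $1-\alpha_k$, which may tend to zero. Each gap leads to a counterexample.

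In this paper, we prove the following under the hypotheses of [8], with the subproblems taken to be convex as they are there.

- If $\liminf_k\alpha_k<1$, the SIEM iterates converge to $P_\Omega(x_1)$ if and only if no cut removes that point. Only finitely many cuts can remove it, and none does when $\lambda_1,\mu_1$ obey explicit bounds (Theorem 3.2).
- With a safeguarded cutting step, the conclusion holds for all the parameters allowed in [8] (Corollary 3.3).

The proof rests on one three-point inequality, which governs all the minimizations and projections in the algorithm. Two copies of it add up to an extragradient estimate valid at every feasible point. That estimate both keeps the solutions inside the cuts and shows that the limit is an equilibrium. No subgradients, normal cones or demiclosedness principle are needed, and the eighteen numbered limit relations of [8] are replaced by letting $k\to\infty$ in two inequalities. We know of no other proof or correction of the theorem.

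The tools themselves are known. The three-point inequality is in Chen and Teboulle [9], and adding two copies of it is the device behind Nemirovski's analysis of the prox-method [10]. The order of the argument and the condition $\liminf_k\alpha_k<1$ follow [2]. The estimate for the step involving $A^*$ is the usual one for split problems [7, 8, 11]. For monotone inclusions, Tan et al. [12] keep the early cuts valid in a different way, by building the signed stepsize term into them.

Section 2 contains the assumptions and two lemmas. Section 3 contains the algorithm and the convergence proof, and Section 4 gives the counterexamples.

## 2. Preliminaries

Throughout, $\to$ denotes norm convergence and $P_C$ is the metric projection onto $C$. A mapping $T$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. The assumptions of [8] on $f:H\times H\to\mathbb R$ are:

- (A1) $f(x_k,y_k)\to f(x,y)$ whenever $x_k,y_k\in C$ converge weakly to $x,y$;
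- (A2) $f(x,\cdot)$ is convex and subdifferentiable on $C$ for each $x\in C$;
- (A3) for $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (A4) there are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$

The algorithm also minimizes with first arguments that may lie outside the feasible set. In [8] these subproblems are prescribed as strongly convex programs, and (A2) is applied to them in (3.7) and (3.12). We adopt the same convention: *(A2) holds at every first argument used by the algorithm.* Each subproblem then has a unique solution.

Fixed point sets of nonexpansive mappings are closed and convex [13], and so is $EP(f,C)$ under (A1)–(A3) [5, 14]. We need these facts only to give meaning to $P_\Omega$.

**Lemma 2.1.** (see [9]) *Let $\varphi:C\to\mathbb R$ be convex, let $w\in H$, and let $y$ minimize $\varphi+\frac12\|\cdot-w\|^2$ over $C$. Then*

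$$\|q-y\|^2+\|y-w\|^2+2\varphi(y)\le\|q-w\|^2+2\varphi(q),\quad\forall q\in C.\tag{2.1}$$

*Proof.* Compare $y$ with $y+\tau(q-y)$, use convexity, divide by $\tau$ and let $\tau\downarrow0$. This gives $\varphi(q)-\varphi(y)+\langle y-w,q-y\rangle\ge0$. Now substitute $2\langle y-w,q-y\rangle=\|q-w\|^2-\|y-w\|^2-\|q-y\|^2$. ∎

The case $\varphi=0$ reads

$$\|q-P_Cw\|^2+\|P_Cw-w\|^2\le\|q-w\|^2,\quad\forall q\in C.\tag{2.2}$$

Next we name the step that the algorithm performs once in each space. For $w\in H$, $\lambda>0$ and $\beta\in(0,1)$, write $(y,z,\lambda^+)=\mathrm{EG}(f,C,\beta;w,\lambda)$ when

$$
\begin{cases}
y=\arg\min\{\lambda f(w,q)+\frac12\|q-w\|^2:q\in C\},\\
z=\arg\min\{\lambda f(y,q)+\frac12\|q-w\|^2:q\in C\},\\
\lambda^+=\min\{\lambda,\beta R/(2\Delta)\}\ \text{ if }\Delta>0,\qquad\lambda^+=\lambda\ \text{ otherwise},
\end{cases}
$$

where $\Delta=f(w,z)-f(w,y)-f(y,z)$ and $R=\|w-y\|^2+\|y-z\|^2$.

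**Lemma 2.2.** *Let $f$ satisfy (A1)–(A4) and put $c=\max\{c_1,c_2\}$. Let $\{w_k\}\subset H$, $\lambda_1>0$ and $(y_k,z_k,\lambda_{k+1})=\mathrm{EG}(f,C,\beta;w_k,\lambda_k)$. Let $\Delta_k,R_k$ be the corresponding values of $\Delta,R$, and put $a_k=1-\beta\lambda_k/\lambda_{k+1}$. Then:*

*(i) $a_k\to1-\beta$, and $a_k\ge0$ for every $k$ if $\lambda_1\le1/(2c)$;*

*(ii) $\|z_k-p\|^2+a_kR_k\le\|w_k-p\|^2$ for every $k$ and every $p\in EP(f,C)$;*

*(iii) if $w_k\to x$ and $R_k\to0$, then $z_k\to x$ and $x\in EP(f,C)$.*

*Proof.* By (A4), $\Delta_k\le cR_k$, so $\lambda_k\ge\lambda_{k+1}\ge\min\{\lambda_k,\beta/(2c)\}$. Thus $\{\lambda_k\}$ has a positive limit, and $a_k\to1-\beta$. If $\lambda_1\le1/(2c)$, the same bounds give $\lambda_{k+1}\ge\beta\lambda_k$. This proves (i).

Let $q\in C$. Apply (2.1) to $y_k$ with test point $z_k$, and to $z_k$ with test point $q$:

$$
\begin{aligned}
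\|z_k-y_k\|^2+\|y_k-w_k\|^2+2\lambda_kf(w_k,y_k)&\le\|z_k-w_k\|^2+2\lambda_kf(w_k,z_k),\\
\|q-z_k\|^2+\|z_k-w_k\|^2+2\lambda_kf(y_k,z_k)&\le\|q-w_k\|^2+2\lambda_kf(y_k,q).
\end{aligned}
$$

The stepsize rule gives $2\lambda_k\Delta_k\le(1-a_k)R_k$. Adding the two lines therefore yields

$$\|z_k-q\|^2+a_kR_k\le\|w_k-q\|^2+2\lambda_kf(y_k,q),\quad\forall q\in C.\tag{2.3}$$

For (ii), take $q=p$ and note that $f(y_k,p)\le0$ by (A3). For (iii), $R_k\to0$ gives $y_k,z_k\to x$, so $x\in C$. Letting $k\to\infty$ in (2.3) and using (A1), we obtain $0\le2(\lim_k\lambda_k)f(x,q)$ for every $q\in C$. ∎

## 3. Main Results

The *standing hypotheses* are those of [8, Theorem 3.2], with the convention of Section 2:

- $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces.
- $f$ and $g$ satisfy (A1)–(A4) for $C$ and $Q$, with constants $\{c_1,c_2\}$ and $\{d_1,d_2\}$, respectively.
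- $T:H_1\to H_1$ and $S:H_2\to H_2$ are nonexpansive, and $A:H_1\to H_2$ is bounded and linear, with adjoint $A^*$.
- The set $\Omega$ in (1.2) is nonempty.

Put $c=\max\{c_1,c_2\}$ and $d=\max\{d_1,d_2\}$. The following is the algorithm of [8], with its steps grouped.

**Algorithm 1: Shrinking Inertial Extragradient Method (SIEM)**

**Initialization.** Take $\lambda_1,\mu_1>0$, $\beta,\gamma\in(0,1)$, $\eta>0$ with $\eta\|A\|^2<1$, $\{\alpha_k\}\subset(0,1)$, $\{\theta_k\}\subset[-1,1]$ and $x_0,x_1\in C_1:=C$. For $k=1,2,\dots$, perform these steps.

**Step 1.** $w_k=x_k+\theta_k(x_k-x_{k-1})$.

**Step 2.** $(y_k,z_k,\lambda_{k+1})=\mathrm{EG}(f,C,\beta;w_k,\lambda_k)$ and $s_k=\alpha_kz_k+(1-\alpha_k)Tz_k$.

**Step 3.** $(u_k,v_k,\mu_{k+1})=\mathrm{EG}(g,Q,\gamma;As_k,\mu_k)$ and $t_k=P_C\big(s_k+\eta A^*(Sv_k-As_k)\big)$.

**Step 4.** $C_{k+1}=C_k\cap D_k$, where the *cut* $D_k$ is
$$D_k=\{x\in H_1:\|x-t_k\|\le\|x-s_k\|\le\|x-w_k\|\}.$$

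**Step 5.** $x_{k+1}=P_{C_{k+1}}(x_1)$.

**Remark 3.1.** After squaring, both inequalities in $D_k$ are affine in $x$. Hence each $C_k$ is closed and convex, and the algorithm can break down only by producing an empty set. Let $C_\infty$ be the intersection of all the sets $C_k$ it produces. If $C_\infty\ne\emptyset$, the whole sequence $\{x_k\}$ is well defined.

Put

$$a_k=1-\frac{\beta\lambda_k}{\lambda_{k+1}},\qquad b_k=1-\frac{\gamma\mu_k}{\mu_{k+1}},$$

and call the index $k$ *exceptional* if $a_k<0$ or $b_k<0$. By Lemma 2.2(i), only finitely many indices are exceptional.

**Theorem 3.2.** *Assume the standing hypotheses and $\liminf_k\alpha_k<1$. Then the SIEM Algorithm has the following properties.*

*(i) If $C_\infty\neq\emptyset$, then $\{x_k\}$ converges strongly to $P_{C_\infty}(x_1)$, and this point belongs to $\Omega$.*

*(ii) The sequence $\{x_k\}$ is well defined and converges strongly to $P_\Omega(x_1)$ if and only if $P_\Omega(x_1)\in D_k$ for each of the finitely many exceptional indices $k$.*

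*(iii) In particular, $x_k\to P_\Omega(x_1)$ whenever $\lambda_1\le1/(2c)$ and $\mu_1\le1/(2d)$.*

*Proof.* We establish three claims. Put $e_k=Sv_k-As_k$, $\kappa=\eta(1-\eta\|A\|^2)>0$ and

$$R_k=\|w_k-y_k\|^2+\|y_k-z_k\|^2,\qquad R_k'=\|As_k-u_k\|^2+\|u_k-v_k\|^2.$$

**Claim 1.** For every $p\in\Omega$ and every $k$,

$$\|s_k-p\|^2+a_kR_k\le\|w_k-p\|^2,\tag{3.1}$$

$$\|t_k-p\|^2+\eta b_kR_k'+\kappa\|e_k\|^2\le\|s_k-p\|^2.\tag{3.2}$$

In particular, $\Omega\subset D_k$ unless $k$ is exceptional.

*Proof of Claim 1.* Since $T$ is nonexpansive and fixes $p$, we have $\|s_k-p\|\le\|z_k-p\|$. So (3.1) follows from Lemma 2.2(ii). The same lemma for $g$ gives

$$\|As_k-Ap+e_k\|^2=\|Sv_k-Ap\|^2\le\|v_k-Ap\|^2\le\|As_k-Ap\|^2-b_kR_k',$$

that is, $2\langle As_k-Ap,e_k\rangle\le-\|e_k\|^2-b_kR_k'$. Inserting this into

$$\|t_k-p\|^2\le\|s_k-p+\eta A^*e_k\|^2\le\|s_k-p\|^2+2\eta\langle As_k-Ap,e_k\rangle+\eta^2\|A\|^2\|e_k\|^2$$

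gives (3.2).

**Claim 2.** If $C_\infty\ne\emptyset$, then $x_k$, $w_k$, $s_k$ and $t_k$ all converge to $x^*=P_{C_\infty}(x_1)$.

*Proof of Claim 2.* Let $r_k=\|x_k-x_1\|$. Since $x_k=P_{C_k}(x_1)$, we have $r_k\le\|x^*-x_1\|$. For $j\ge k$ we have $x_j\in C_k$, so (2.2) gives

$$\|x_j-x_k\|^2\le r_j^2-r_k^2.\tag{3.3}$$

Thus $\{r_k\}$ is nondecreasing and bounded, and $\{x_k\}$ is Cauchy. Its limit lies in every $C_k$ and is no farther from $x_1$ than $x^*$ is, so it equals $x^*$. Step 1 now gives $w_k\to x^*$, and $x^*\in D_k$ gives

$$\|x^*-t_k\|\le\|x^*-s_k\|\le\|x^*-w_k\|\to0.$$

**Claim 3.** If $C_\infty\ne\emptyset$, then $x^*\in\Omega$.

*Proof of Claim 3.* Fix any $p\in\Omega$ and let $k\to\infty$ in (3.1) and (3.2). All the distances to $p$ tend to $\|x^*-p\|$, while $a_k$ and $b_k$ have positive limits. Hence $R_k$, $R_k'$ and $e_k$ tend to zero. Lemma 2.2(iii), applied in each space, gives

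$$z_k\to x^*\in EP(f,C),\qquad v_k\to Ax^*\in EP(g,Q).$$

By continuity, $SAx^*-Ax^*=\lim_ke_k=0$. Finally,

$$(1-\alpha_k)(Tz_k-z_k)=s_k-z_k\to0.$$

Since $Tz_k-z_k\to Tx^*-x^*$ and $\limsup_k(1-\alpha_k)>0$, we get $Tx^*=x^*$.

Claims 2 and 3 prove (i). By Claim 1, the condition in (ii) says exactly that $P_\Omega(x_1)\in C_\infty$. If it holds, then $x^*\in\Omega$ and $\|x^*-x_1\|\le\|P_\Omega(x_1)-x_1\|$, so $x^*=P_\Omega(x_1)$. Conversely, a limit of $\{x_k\}$ lies in each of the closed nested sets $C_k$. This proves (ii). Under the bounds in (iii), Lemma 2.2(i) shows that no index is exceptional. ∎

The bounds in (iii) involve the Lipschitz-type constants, which the method was designed to avoid. However, $a_k$ and $b_k$ are known before the cut is made, so an exceptional cut can be skipped. One further half-space removes the condition on $\{\alpha_k\}$.

**Corollary 3.3.** *Assume the standing hypotheses. In the SIEM Algorithm, replace Step 4 by*

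$$
C_{k+1}=\begin{cases}
C_k,&\text{if }k\text{ is exceptional},\\
\{x\in C_k\cap D_k:\|x-Tz_k\|\le\|x-z_k\|\},&\text{otherwise}.
\end{cases}
$$

*Then, for all parameters allowed in the Initialization, $\{x_k\}$ is well defined and converges strongly to $P_\Omega(x_1)$.*

*Proof.* Claim 1 does not depend on Step 4. Together with the nonexpansivity of $T$, it shows that the closed convex sets $C_k$ all contain $\Omega$. For large $k$ no index is exceptional, so $x^*=P_{C_\infty}(x_1)$ lies in $D_k$. The proofs of Claims 2 and 3 therefore apply, except for the equality $Tx^*=x^*$. That now follows from $\|x^*-Tz_k\|\le\|x^*-z_k\|\to0$. Thus $x^*\in\Omega\subset C_\infty$, and so $x^*=P_\Omega(x_1)$. ∎

**Remark 3.4.** With a few more lines, the condition $\liminf_k\alpha_k<1$ in Theorem 3.2 can be weakened to $\sum_k(1-\alpha_k)^2=\infty$. Only the equality $Tx^*=x^*$ in the case $\alpha_k\to1$ needs proof.

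By (3.3), $\sum_k\|x_{k+1}-x_k\|^2<\infty$. Since $x_{k+1}\in D_k$, we have $\|s_k-w_k\|\le2\|x_{k+1}-w_k\|$, and so $\sum_k\|s_k-w_k\|^2<\infty$. For $p\in\Omega$, large $k$ and some constant $M$,

$$\alpha_k(1-\alpha_k)\|Tz_k-z_k\|^2\le\|z_k-p\|^2-\|s_k-p\|^2\le\|w_k-p\|^2-\|s_k-p\|^2\le M\|s_k-w_k\|.$$

If $Tx^*\ne x^*$, this makes $\{1-\alpha_k\}$ square summable, a contradiction.

## 4. Numerical Examples

The two examples are computed exactly, and both satisfy all the hypotheses of [8, Theorem 3.2]. In each, $H_1=H_2=C=Q=\mathbb R$, $A=S=I$, $g=0$, $\eta=\frac12$, $\theta_k=0$ and $x_0=x_1=1$. It follows that $t_k=v_k=u_k=s_k$.

**Example 4.1.** Let $T=I$, $\alpha_k=\frac12$ and $f(x,y)=x(y-x)$. This bifunction is continuous and affine in $y$, and $f(x,y)+f(y,x)=-(x-y)^2\le0$. Moreover,

$$f(x,z)-f(x,y)-f(y,z)=(x-y)(z-y),$$

so (A1)–(A4) hold with $c_1=c_2=\frac12$. Here $\Omega=\{0\}$. For any $\lambda_1>1$, the first iteration gives

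$$y_1=1-\lambda_1,\qquad s_1=z_1=1-\lambda_1+\lambda_1^2>1,\qquad C_2=\Big[\frac{1+z_1}2,\infty\Big).$$

For instance, $\lambda_1=2$ gives $C_2=[2,\infty)$. Every later iterate that exists is greater than 1, so the conclusion of [8, Theorem 3.2] fails. Since $1/(2c)=1$, the bound on $\lambda_1$ in Theorem 3.2(iii) is sharp.

**Example 4.2.** Let $f=0$ and $T=0$, so that again $\Omega=\{0\}$. The stepsizes are constant, so no index is exceptional. We have $z_k=x_k$ and $s_k=\alpha_kx_k$, and by induction

$$x_{k+1}=\frac{1+\alpha_k}{2}\,x_k,\qquad C_{k+1}=(-\infty,x_{k+1}].$$

Hence $\{x_k\}$ has a positive limit whenever $\sum_k(1-\alpha_k)<\infty$. For instance, $\alpha_k=1-2/(k+1)^2$ gives $x_k=(k+1)/(2k)\to\frac12\notin\Omega$. The unmodified algorithm therefore needs some condition on $\{\alpha_k\}$, however small the stepsizes are.

## 5. Conclusion

The convergence theorem of [8] fails as printed, for two independent reasons. Under the standing hypotheses and $\liminf_k\alpha_k<1$, its conclusion holds exactly when the finitely many exceptional cuts retain $P_\Omega(x_1)$. With the safeguarded cut, it holds for all the original parameters and without knowledge of the Lipschitz-type constants. Both results follow from the three-point inequality and the convergence of projections onto nested sets. For the unmodified algorithm, we have not settled the case in which $\{1-\alpha_k\}$ is square summable but not summable.
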